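\documentclass[fleqn,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\Omega_{AB}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\cv}{cv}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Real}{Re}

\title{How accurate must a committor be for sampling\\ transition paths and estimating rates?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transition paths of a diffusion can be sampled by adding a drift built from the logarithmic gradient of the committor. Yuan, Shah, Bentz, and Cameron observed that the rate inferred from the durations of these paths remains accurate for rough committors. Error bounds based on Girsanov's theorem require an accurate gradient. We study when accurate \emph{values} suffice.

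For smooth reversible elliptic diffusions with a bounded transition region, suppose that the log-odds of the committor are known to uniform accuracy $\delta$. We prove that, after a small time change, all characteristic functions of the sampled path are correct to within $6\delta\sqrt\Lambda$, provided that $\delta\sqrt\Lambda\le1/10$. The factor $\Lambda$ is logarithmic. The gradient error enters only through it, and only near the reactant set. There is no other dependence on the dimension, the temperature, or the landscape. We deduce an error bound for the rate, which also involves the coefficient of variation of the true crossover time, and show that the factor $\sqrt\Lambda$ is necessary. We also give a rate estimator without Girsanov weights that is exact for every smooth increasing reparametrization of the committor.

For the full Langevin dynamics, accurate values do not suffice. For compactly supported errors, the method is stable in the $\alpha$-H\"older norm in momentum if and only if $\alpha>1/2$. At and below this threshold, arbitrarily small errors can imitate any smooth compactly supported force.
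\end{abstract}

\section{Introduction}
\label{sec:intro}

The committor determines how, and how often, a stochastic system passes from one metastable state to another. In realistic models it is known only approximately, so a method built on it is useful only to the extent that it tolerates errors. This work analyzes the method of Yuan, Shah, Bentz, and Cameron \cite{YSBC}, who use an approximate committor to steer trajectories from a set $A$ to a set $B$ and recover the transition rate from their durations. In their Lennard-Jones example, the standard formula of transition path theory overestimates the rate about fourfold, while their estimator, with the same committor, is off by about 14\%. We ask in which sense a committor must be accurate for this method to work.

\subsection{An overview}
Transition path theory \cite{EVE} expresses the density, the current, and the rate of reactive trajectories through the committor $q$. Lu and Nolen \cite{LN} showed that these trajectories solve an SDE with a singular drift. Samplers that use an approximation $f$ of $q$ in this drift have been developed in \cite{YSBC,SL,Du,Schuette}. The review \cite{WD} names the accumulation of errors along the trajectory as one of their practical limitations.

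The error estimates that we know of measure the gradient of the error. For the rate, the excess of the Dirichlet form of $f$ over that of $q$ is the Dirichlet form of $f-q$ \cite{ZHS}; see \cite{PLC} for recent work with this quantity. Accordingly, collective variables are designed to satisfy an orthogonality condition on their gradients \cite{LL,SMC}. For the trajectories, the closest work is that of Earle and Van Koten \cite{EVK}, who study the relative entropy between the exact and approximate transition path processes. This entropy is quadratic in $\nabla\log(f/q)$, and it can be arbitrarily large when $f/q$ is arbitrarily close to one.

\subsection{Optimal control}
Consider the SDE
\begin{equation}\label{sde}
dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad D=\tfrac12\sigma\sigma^\top .
\end{equation}
A trial committor $f$ defines the controlled process
\begin{equation}\label{csde}
dY_t=\left[b+2D\nabla\log f\right](Y_t)\,dt+\sigma(Y_t)dW_t,\qquad Y_0\in\partial A,
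\end{equation}
which is run until the time $\tau$ at which it reaches $\bar B$. The choice $f=q$ is optimal and produces the reactive trajectories. The estimator of \cite{YSBC} for the transition rate $\nu_{AB}$ is
\begin{equation}\label{est}
\hat\nu=\frac{\hat\rho}{\E^f[\tau]},\qquad \hat\rho=\int\mu ff^-\,dx ,
\end{equation}
where $\mu$ is the invariant density and $f^-$ is the matching approximation of the backward committor. It is argued in \cite{YSBC} that the numerator is robust because it contains no derivatives. The robustness of the denominator is observed there numerically. It is much less evident, since \eqref{csde} sees $f$ only through the gradient of $\log f$.

\subsection{Applications}
We treat the two models of \cite{YSBC}. The first is the overdamped Langevin dynamics in collective variables, with free energy $F$ and diffusion matrix $M$. It is reversible, and its generator is
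\begin{equation}\label{rev}
\mathcal L=\mu^{-1}\nabla\cdot(\mu D\nabla),\qquad \mu\propto e^{-\beta F},\qquad D=\beta^{-1}M .
\end{equation}
The second is the full Langevin dynamics with unit mass,
\begin{equation}\label{lang}
dX_t=P_t\,dt,\qquad dP_t=-\left[\nabla V(X_t)+\gamma P_t\right]dt+\sqrt{2\kappa}\,dW_t,\qquad \kappa=\gamma\beta^{-1}.
\end{equation}
The optimal control has the same form for both models, but its sensitivity to errors turns out to be entirely different.

\subsection{Goals and summary of main results}
Our goal is an error analysis of \eqref{csde} and \eqref{est} in terms of the values of $f$. Items 1--3 concern smooth elliptic diffusions with a bounded transition region (Assumption \ref{A1}). Item 4 is proved under Assumption \ref{A2}.

{\bf 1. Accurate values suffice for reversible dynamics.}
Let $\delta$ bound the error in the log-odds of the committor uniformly, and let $\Lambda$ be the logarithmic factor defined in Section \ref{sec:rev}. Suppose that $\delta\sqrt\Lambda\le1/10$. Then, after a time change with speed in $[e^{-2\delta},e^{2\delta}]$, every characteristic function of the controlled path is correct to within $6\delta\sqrt\Lambda$ (Theorem \ref{thm:main}). Moreover,
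\[
e^{-3\delta}\big(1-6\delta\sqrt\Lambda\,\cv(\tau)\big)\le\frac{\nu_{AB}}{\hat\nu}\le e^{3\delta}\big(1+6\delta\sqrt\Lambda\,\cv(\tau)\big),
\]
where $\cv(\tau)$ is the coefficient of variation of the true crossover time (Theorem \ref{thm:rate}). The order $\delta\sqrt\Lambda$ is optimal (Proposition \ref{prop:sharp}).

{\bf 2. For a modified estimator, accurate level sets suffice.}
For reversible dynamics, we weight the crossover time using the free energy along $f$. The resulting estimator is exact when $f$ is any increasing reparametrization of $q$, and it obeys a similar bound when $f$ is close to one (Theorem \ref{thm:flat}). In an example, it asymptotically recovers the exact rate from a reduced model whose own rate is wrong by an arbitrarily large factor (Proposition \ref{prop:rugged}).

{\bf 3. A mean-square version holds without reversibility.}
For compactly supported errors, the controlled process is close in relative entropy to an auxiliary process that carries exactly the true reactive current. The entropy is given by a formula containing no derivative of the error (Theorem \ref{thm:shadow}).

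{\bf 4. The Langevin dynamics need more than half a derivative.}
For compactly supported errors, occupation statistics and $\hat\nu$ are stable in the $\alpha$-H\"older norm in $p$ if and only if $\alpha>1/2$. No regularity in $x$ is needed. Errors that tend to zero in the $\frac12$-H\"older norm can drive $\hat\nu/\nu_{AB}$ to any number in $(0,1]$ (Theorem \ref{thm:lang} and Corollary \ref{cor:lang}).

Several ideas from other fields enter the proofs. A gradient perturbation of the drift is a change of mobility combined with a time change. The \emph{linear} response to such changes is known to be bounded in terms of entropy production and variance \cite{PAE,CKPL}, and item 1 is a nonperturbative bound of this kind. Its logarithmic integral is the square Dini integral of Fabes, Jerison, and Kenig \cite{FJK}, here with constants independent of geometry and dimension. The sharpness example is a lacunary construction in the spirit of \cite{CFK}. Item 3 evaluates the joint density--current cost of \cite{MNW} at a suitable pair. In item 4, the exponent $1/2$ is familiar from the well-posedness theory of SDEs with distributional drift \cite{FIR,HZZZ}, and the mechanism of instability is the stochastic Stokes drift \cite{JL}.

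Section \ref{sec:back} fixes the setting. Sections \ref{sec:control} and \ref{sec:rate} state the results for trajectories and for rates. Section \ref{sec:tests} treats two examples, and Section \ref{sec:concl} discusses the limitations. The proofs are in the appendices.

\section{Background}
\label{sec:back}

\subsection{Transition path theory}
Let $A$ and $B$ be open subsets of the state space $\Omega$ with disjoint closures, and let $\Om=\Omega\setminus(\bar A\cup\bar B)$. The forward committor $q(x)$ is the probability of reaching $\bar B$ before $\bar A$ from $x$. The backward committor $q^-(x)$ is the probability that the time-reversed process reaches $\bar A$ first. We work under one of the following assumptions.

\begin{assumption}[elliptic case]\label{A1}
$\Omega=\mathbb R^k\times\mathbb T^{d-k}$. The coefficients of \eqref{sde} are smooth, $D$ is positive definite, and the process is ergodic with a smooth positive invariant density $\mu$. The set $\Om$ is bounded and connected. Its boundary consists of the nonempty smooth hypersurfaces $\partial A$ and $\partial B$.
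\end{assumption}

\begin{assumption}[Langevin case]\label{A2}
The process is \eqref{lang} on $\Omega=\mathbb R^{2d}$, with $V$ smooth, and it is ergodic for the Gibbs density $\mu$. The sets $A$ and $B$ are invariant under $p\mapsto-p$, and $\Om$ contains a point with $p=0$. On $\Om$, we have $0<q<1$, and the mean hitting time of $\bar A\cup\bar B$ is locally bounded. The rate $\nu_{AB}$ is positive and finite.
\end{assumption}

For \eqref{rev} we have $q^-=1-q$, and for \eqref{lang} we have $q^-(x,p)=1-q(x,-p)$. In \eqref{est}, $f^-$ is obtained from $f$ by the same rule. The probability of being reactive is $\rho_{AB}=\int\mu qq^-$. We write $|\xi|_D^2=\xi^\top D\xi$ and $|w|^2_{D^{-1}}=w^\top D^{-1}w$. Spatial integrals are over $\Om$ unless stated otherwise.

\subsection{Transition path process}
Let $\mathbb P$, with expectation $\E$, be the law of an equilibrium reactive trajectory $(Y_t)_{0\le t\le\tau}$. We use two standard facts \cite{EVE,LN}. They follow from the strong Markov property and the ergodic theorem, and they do not require ellipticity.

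First, from the time it hits a compact subset of $\Om$, the trajectory is the diffusion with generator
\[
\mathcal L_q=\mathcal L+2D\nabla\log q\cdot\nabla,
\]
where $\mathcal L$ is the generator of \eqref{sde}. Second, its occupation density is $\varrho=\mu qq^-/\nu_{AB}$:
\begin{equation}\label{occ}
\E\int_0^\tau\phi(Y_t)dt=\int\varrho\,\phi .
\end{equation}
In particular, $\E\tau=\rho_{AB}/\nu_{AB}$. The normalized reactive current
\[
J=(b+2D\nabla\log q)\varrho-{\sf div}(D\varrho)
\]
is divergence free and has unit flux. For \eqref{rev}, $J=\mu D\nabla q/\nu_{AB}$ and $\nu_{AB}=\int\mu|\nabla q|_D^2$.

Under Assumption \ref{A1}, SDE \eqref{csde} with $f=q$ can be started on $\partial A$, and it never returns there \cite[Theorem 1.1]{LN}. The construction is local near $\partial A$. The law $\mathbb P$ corresponds to the initial distribution $\eta\propto\mu|\hat n\cdot D\nabla q|\,dS$ \cite[Theorem 1.7]{LN}.

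A \emph{trial committor} is a function $f=qe^h$ with $f<1$ in $\Om$, where $h$ is smooth on $\bar\Omega_{AB}$ and vanishes on $\partial B$. As in \cite{YSBC}, we start \eqref{csde} from $\eta_f\propto\mu|\hat n\cdot D\nabla f|\,dS$, that is, $\eta_f\propto e^h\eta$. We denote its law by $\mathbb P^f$. Its drift differs from that of $\mathbb P$ by the bounded field $2D\nabla h$. By Girsanov's theorem it is well defined, and $\tau$ has exponential tails under it, as it does under $\mathbb P$.

Under Assumption \ref{A2} we consider only $h\in C_c^\infty(\Om)$. More generally, let $u$ be a smooth vector field with compact support in $\Om$, which in the Langevin case acts only on $p$. We let $\mathbb P^{[u]}$ be the law of the process that follows $\mathbb P$ until it hits $\supp u$, and afterwards has the generator $\mathcal L^{[u]}=\mathcal L_q+u\cdot\nabla$. For compactly supported $h$, we have $\mathbb P^f=\mathbb P^{[2D\nabla h]}$.

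\section{Dynamics controlled by an inexact committor}
\label{sec:control}

\subsection{The general elliptic It\^o SDE}
The first result shows where the gradient of the error goes. We compare $\mathbb P^f$ with a process that has the true current but a slightly altered density. We write $H(\cdot\,|\,\cdot)$ for relative entropy.

\begin{theorem}\label{thm:shadow}
Let Assumption \ref{A1} hold, let $f=qe^h$ be a trial committor, and let $\theta\in C_c^\infty(\Om)$. There is a diffusion law $\mathbb Q$ with occupation density $e^{2\theta}\varrho$, with current $J$, and with the same distributions of $Y_0$ and of $Y_\tau$ as $\mathbb P$, such that
\begin{equation}\label{K}
H(\mathbb Q\,|\,\mathbb P^f)=\mathcal K:=H(\eta\,|\,\eta_f)+\int\varrho\,\Big|\sinh\theta\,\frac J\varrho+e^{\theta}D\nabla(h-\theta)\Big|^2_{D^{-1}} .
\end{equation}
If $\mathcal K\le1$ and $\ell>0$ satisfies $\E^f\exp(|\tau-\E^f\tau|/\ell)\le2$, then
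\begin{equation}\label{Ktau}
\Big|\E^f\tau-\frac1{\nu_{AB}}\int e^{2\theta}\mu qq^-\Big|\le2\ell\sqrt{\mathcal K}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:shadow}.

\begin{remark}
The choice $\theta=0$ gives the usual Girsanov formula. If $h$ has compact support, the choice $\theta=h$ gives
\[
\mathcal K=\int\sinh^2h\;\frac{|J|^2_{D^{-1}}}{\varrho},
\]
which contains no derivative of $h$. The weight is the local entropy production of the transition path ensemble, cf.\ \cite{LS}. For \eqref{rev}, $\mathcal K$ is the mean of $\sinh^2h/(q(1-q))$ under the probability density $\mu|\nabla q|_D^2/\nu_{AB}$. Under this density $q$ is uniformly distributed. An error of size $\delta$ therefore costs about $\delta^2$ per unit of $\logit q=\log(q/(1-q))$, however long the trajectory stays there.
\end{remark}

\subsection{Overdamped Langevin equation in collective variables}
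\label{sec:rev}
The scale $\ell$ in \eqref{Ktau} is sensitive to deep traps, even if they are rarely visited. For reversible dynamics and uniform errors we obtain more. The next theorem controls the whole path, and it involves only variances under the reference law.

We allow the reference to be any reparametrization of the committor. Let $\psi$ be a smooth increasing diffeomorphism of $[0,1]$. For a trial committor $f$, set
\begin{equation}\label{R}
h=\log\frac f{\psi(q)},\qquad R=\Big(\int_q^1\frac{ds}{\psi(s)^2}\Big)^{-1}.
\end{equation}
The main case is $\psi(s)=s$. There $R=q/(1-q)$ is the odds of reaching $B$, and $\mathbb P^{\psi(q)}=\mathbb P$. For every $\psi$, the process $\mathbb P^{\psi(q)}$ carries the true current $J$ (Appendix \ref{app:main}, Step 2).

We call $f$ \emph{$(\delta,\Lambda)$-close to $\psi(q)$} if there are $0<R_0\le R_1$ with $\Lambda\ge13+\log(R_1/R_0)$ such that
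\begin{align}
|h|&\le\delta\min(1,R_1/R)&&\text{in }\Om,\label{H1}\\
|\nabla h|_D&\le\delta\,|\nabla R|_D/R_0&&\text{in }\{R\le R_0\}.\label{H2}
\end{align}

\begin{remark}\label{rem:log}
Every trial committor satisfies these conditions with $\delta=\sup|h|$ and some finite $\Lambda$. Indeed, by Hopf's lemma, \eqref{H1} holds for large $R_1$, and $|\nabla R|_D\ge\gamma_*>0$ on some layer $\{R\le R_*\}$. The numbers $R_*$ and $\gamma_*$ do not depend on $f$. We may then take
\[
R_0=\min(R_*,\delta\gamma_*/G),\qquad G=\sup_{R\le R_*}|\nabla h|_D .
\]
Thus the gradient error matters only near $\partial A$, and only through its logarithm. If $h$ vanishes on $\{R\le R_0\}$, it does not matter at all. At low temperature one should expect $\Lambda$ to be comparable to the barrier height in units of $\beta^{-1}$.
\end{remark}

We measure path laws by their unitary characteristic functions, following Chevyrev and Lyons \cite{CL}. Let $\phi,v_1,\dots,v_d$ be smooth functions on $\bar\Omega_{AB}$ with values in the Hermitian $n\times n$ matrices, with the $v_j$ vanishing near $\partial A$. Let $\mathbf e\in\mathbb C^n$ be a unit vector. Define
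\begin{equation}\label{Z}
d\mathcal Z_t=i\mathcal Z_t\Big(\phi(Y_t)dt+\sum_jv_j(Y_t)\circ dY^j_t\Big),\qquad\mathcal Z_0=I,\qquad Z(Y)=\mathcal Z_\tau\mathbf e .
\end{equation}
For $n=1$, this is $e^{i\Phi}$, where $\Phi$ is the additive functional
\begin{equation}\label{Phi}
\Phi(Y)=\int_0^\tau\phi(Y_t)dt+\int_0^\tau v(Y_t)\circ dY_t .
\end{equation}
For $n>1$, $Z$ also records the order of events along the path. Below, $\sd$ denotes the standard deviation under $\mathbb P^{\psi(q)}$, and $\cv$ denotes the standard deviation divided by the mean. Note that $\sd(Z)\le1$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{A1} hold with the reversible generator \eqref{rev}. Let $f$ be $(\delta,\Lambda)$-close to $\psi(q)$, with $\delta\sqrt\Lambda\le1/10$. There is a smooth function $a$ with $e^{-2\delta}\le a\le e^{2\delta}$ such that the following holds. If $\hat Y$ is the path $Y$ run with the clock $d\hat t=dt/a(Y_t)$, then
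\begin{equation}\label{main}
\big|\E^fZ(\hat Y)-\E^{\psi(q)}Z(Y)\big|\le6\,\delta\sqrt\Lambda\;\sd(Z)
\end{equation}
for all $n$, $\phi$, $v$, and $\mathbf e$ as in \eqref{Z}.
\end{theorem}

\begin{corollary}\label{cor:add}
Under the hypotheses of Theorem \ref{thm:main}, every functional \eqref{Phi} satisfies
\begin{equation}\label{add}
\big|\E^f\Phi(\hat Y)-\E^{\psi(q)}\Phi(Y)\big|\le6\,\delta\sqrt\Lambda\;\sd(\Phi).
\end{equation}
For $v=0$, this extends to all Borel $\phi\ge0$ with $\E^{\psi(q)}\Phi^2<\infty$. The $\chi^2$-divergence of the sampled distribution of $Y_\tau$ from the true one is at most $36\,\delta^2\Lambda$.
\end{corollary}

Both are proved in Appendix \ref{app:main}. The hypotheses put no bound on $H(\mathbb P\,|\,\mathbb P^f)$, even for $\psi(s)=s$, because $h$ may oscillate arbitrarily fast in $\{R>R_0\}$.

\subsection{Full Langevin equations}
For \eqref{lang}, the current has a component along $x$, where there is no noise, so the weight $|J|^2_{D^{-1}}$ in \eqref{K} is infinite. The next theorem shows that this reflects an actual instability. For $0<\alpha\le1$, let
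\[
\|h\|_\alpha=\sup|h|+\sup_{x,\;p\ne p'}\frac{|h(x,p)-h(x,p')|}{|p-p'|^\alpha}.
\]

\begin{theorem}\label{thm:lang}
Let Assumption \ref{A2} hold. For smooth bounded $\phi$, write $\Phi=\int_0^\tau\phi(Y_t)dt$.
\begin{enumerate}
\item[(a)] Let $\alpha>1/2$ and let $K\subset\Om$ be compact. There is $\delta_0>0$, and for each $\phi$ a constant $C_\phi$, such that every smooth $h$ supported in $K$ with $\|h\|_\alpha\le\delta_0$ satisfies
\[
\big|\E^{qe^h}\Phi-\E\Phi\big|\le C_\phi\|h\|_\alpha .
\]
\item[(b)] For every force $u\in C_c^\infty(\Om;\mathbb R^d)$, there are smooth functions $h_j$, supported in a fixed compact subset of $\Om$, such that
\[
\|h_j\|_{1/2}\to0\qquad\text{and}\qquad\E^{qe^{h_j}}\Phi\to\E^{[u]}\Phi\quad\text{for every }\phi .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lang}. Unlike the constant in Theorem \ref{thm:main}, the constants in (a) depend on the system, on $K$, and on $\alpha$.

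\section{Estimation of the transition rate}
\label{sec:rate}

We first bound the error of the estimator \eqref{est}.

\begin{theorem}\label{thm:rate}
Let Assumption \ref{A1} hold with the reversible generator \eqref{rev}, and take $\psi(s)=s$. Let $f$ be a trial committor such that $|\logit f-\logit q|\le\delta$ in $\Om$ and \eqref{H2} holds for some $R_0\le1$. Put $\Lambda=14+\log(1/R_0)$ and suppose that $\delta\sqrt\Lambda\le1/10$. Then $f$ is $(\delta,\Lambda)$-close to $q$, and
\begin{equation}\label{ratebound}
e^{-3\delta}\big(1-6\delta\sqrt\Lambda\,\cv(\tau)\big)\le\frac{\nu_{AB}}{\hat\nu}\le e^{3\delta}\big(1+6\delta\sqrt\Lambda\,\cv(\tau)\big).
\end{equation}
\end{theorem}

A committor lifted from a reduced model may have nearly correct level sets but wrong values on them, because the reduced model has the wrong diffusion coefficient. This error can be removed. Suppose that the critical points of $f$ form a null set. Let $m$ be the equilibrium density of $f$ on $(0,1)$, so that $-\beta^{-1}\log m$ is the free energy along $f$. Define
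\begin{equation}\label{flat}
\nu^\flat=\frac1{\E^f\Phi^\flat},\qquad\Phi^\flat=\int_0^\tau\frac{2\,dt}{f(Y_t)\,m(f(Y_t))}.
\end{equation}
This estimator uses the same trajectories as \eqref{est}. It requires no Girsanov weights and no knowledge of $\psi$. The idea is related to the recovery of one-dimensional diffusivities from passage times in \cite{HHDN}.

\begin{theorem}\label{thm:flat}
Let Assumption \ref{A1} hold with the reversible generator \eqref{rev}. Let $f$ be a trial committor whose critical points form a null set.
\begin{enumerate}
\item[(a)] If $f=\psi(q)$ for a smooth increasing diffeomorphism $\psi$, then $\nu^\flat=\nu_{AB}$.
\item[(b)] If $f$ is $(\delta,\Lambda)$-close to $\psi(q)$, $\delta\sqrt\Lambda\le1/10$, and $\E^{\psi(q)}(\Phi^\flat)^2<\infty$, then
\[
e^{-6\delta}\big(1-6\delta\sqrt\Lambda\,\cv(\Phi^\flat)\big)\le\frac{\nu_{AB}}{\nu^\flat}\le e^{6\delta}\big(1+6\delta\sqrt\Lambda\,\cv(\Phi^\flat)\big).
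\]
\end{enumerate}
\end{theorem}

For the Langevin dynamics, no bound like \eqref{ratebound} can hold.

\begin{corollary}\label{cor:lang}
Let Assumption \ref{A2} hold. In the setting of Theorem \ref{thm:lang}(a), $\hat\nu/\nu_{AB}=1+O(\|h\|_\alpha)$ as $\|h\|_\alpha\to0$. On the other hand, for every $\vartheta\in(0,1]$ there are trial committors $qe^{h_j}$, with the $h_j$ supported in a fixed compact subset of $\Om$, such that $\|h_j\|_{1/2}\to0$ and $\hat\nu/\nu_{AB}\to\vartheta$.
\end{corollary}

These three statements are proved in Appendix \ref{app:rate}.

\section{Test problems}
\label{sec:tests}
Both examples are treated analytically. The proofs are in Appendix \ref{app:tests}.

\subsection{A rugged potential hidden from the collective variable}
Let $\Omega=\mathbb R\times(\mathbb R/\mathbb Z)$, $A=\{x_1<0\}$, and $B=\{x_1>1\}$. Fix a smooth confining function $F$, an amplitude $\Gamma\in C_c^\infty((0,1))$, and an integer $n$. For $k\in\mathbb N$, consider the overdamped Langevin dynamics, with $D=\beta^{-1}I$, in the potential
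\[
V_k(x)=F(x_1)+\beta^{-1}\log I_0(\beta\Gamma(x_1))+\Gamma(x_1)\sin\big(2\pi k(nx_1+x_2)\big),
\]
where $I_0$ is the modified Bessel function. Let $\nu_k$ be its transition rate. The free energy of the collective variable $x_1$ is exactly $F$, so the reduced model does not see the ridges. Its lifted committor $f$ satisfies $f'\propto e^{\beta F}$, and its rate is $\tilde\nu=\int\mu|\nabla f|_D^2$. Define also the trial committor $q_*(x_1)$ by
\[
q_*'\propto\Upsilon e^{\beta F},\qquad\Upsilon=\frac{(n^2+1)\,I_0(\beta\Gamma)^2}{n^2+I_0(\beta\Gamma)^2}.
\]

\begin{proposition}\label{prop:rugged}
As $k\to\infty$,
\[
\frac{\tilde\nu}{\nu_k}\to\frac{\int_0^1\Upsilon e^{\beta F}dx_1}{\int_0^1e^{\beta F}dx_1},\qquad\frac{\nu^\flat(f)}{\nu_k}\to1,\qquad\frac{\hat\nu(q_*)}{\nu_k}\to1 .
\]
\end{proposition}

The first limit is arbitrarily large for large $n$ and $\Gamma$. The Dirichlet form of $q_*$ is at least $\tilde\nu$, so it fails at least as badly.

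\subsection{A landscape on which errors accumulate}
If the reactive channel branches once per unit of $\logit q$, errors in the branching probabilities add in quadrature. This shows that the factor $\sqrt\Lambda$ is necessary.

\begin{proposition}\label{prop:sharp}
There are absolute constants $c,C>0$ with the following property. For every large integer $L$, there is a two-dimensional system \eqref{rev} with $\cv(\tau)\le C$, and there are trial committors $f_\delta$ that satisfy the hypotheses of Theorem \ref{thm:rate} with $\Lambda=14+2L\log3$ for all small $\delta$, such that
\[
\liminf_{\delta\to0}\frac1\delta\Big|\frac{\nu_{AB}}{\hat\nu(f_\delta)}-1\Big|\ge c\sqrt\Lambda .
\]
\end{proposition}

\section{Conclusion}
\label{sec:concl}
For reversible elliptic dynamics, the controlled sampler and the rate estimator of \cite{YSBC} need the values of the committor and almost nothing about its gradient. With the estimator \eqref{flat}, the values are needed only up to reparametrization. For the Langevin dynamics and compactly supported errors, more than half a derivative in momentum is necessary and sufficient on the H\"older scale.

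These results require \emph{relative} accuracy, including where $q$ is very small. They give no guarantee when the level sets of the trial committor are far from the isocommittor surfaces, which may well be the case in the Lennard-Jones example of \cite{YSBC}. We have not analyzed sampling errors, time discretization, or errors in the free energy used in \eqref{flat}. Whether Theorem \ref{thm:lang}(a) has a version with constants independent of the dimension remains open.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:shadow}}
\label{app:shadow}

We begin with a lemma that holds under either assumption. The fields $u,u'$ are as in Section \ref{sec:back}, and a subscript $z$ denotes a starting point in $\Om$.

\begin{lemma}\label{lem:pert}
Let $\phi$ be smooth and bounded, $\Phi=\int_0^\tau\phi\,dt$, and $T^u(z)=\E^{[u]}_z\Phi$.
\begin{enumerate}
\item[(i)] $\E^{[u]}\tau<\infty$, the function $T^u$ is smooth in $\Om$, and $\mathcal L^{[u]}T^u=-\phi$.
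\item[(ii)] $\E^{[u']}\Phi-\E^{[u]}\Phi=\E^{[u']}\int_0^\tau(u'-u)\cdot\nabla T^u\,dt$.
\item[(iii)] $\E^{[u]}\int_0^\tau\mathcal L^{[u]}\zeta\,dt=0$ for all $\zeta\in C_c^\infty(\Om)$.
\item[(iv)] If $\varrho_0\in C_c^\infty(\Om)$ and $(\mathcal L^{[u]})^*(\varrho+\varrho_0)=0$, then $\mathbb P^{[u]}$ has occupation density $\varrho+\varrho_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K\subset\Om$ be a compact set whose interior contains the supports of $u$, $u'$, and $\zeta$. We use the standard fact that a locally bounded expectation of the form $T^u$ solves its equation in distributions, and is therefore smooth by H\"ormander's theorem \cite{Hor,FH}.

(i) The function $T_0(z)=\E_z\tau$ is at most the unconditioned mean exit time divided by $q(z)$. Hence it is locally bounded and smooth, and $\inf_K\mathbb P_z(\tau\le t_0)\ge1/2$ for some $t_0$. By Girsanov's theorem and the Cauchy--Schwarz inequality, $\inf_K\mathbb P_z^{[u]}(\tau\le t_0)\ge c>0$. By the Markov property, the expected time spent in $K$ under $\mathbb P_z^{[u]}$ is at most $t_0/c$. Since $\mathcal L^{[u]}T_0\le-1+C1_K$, Dynkin's formula gives $\E_z^{[u]}\tau\le T_0(z)+C'$. Before it hits $K$ the process follows $\mathbb P$, so (i) follows.

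(ii) Put $\Delta=T^{u'}-T^u$. Then $\mathcal L^{[u']}\Delta=-(u'-u)\cdot\nabla T^u$ and
\[
|\Delta(z)|\le\mathbb P_z(\text{hit }K)\sup_K|\Delta| .
\]
Apply Dynkin's formula up to the exit times $\sigma_n\uparrow\tau$ of a compact exhaustion of $\Om$. The boundary term is at most $\sup_K|\Delta|$ times the probability of visiting $K$ after $\sigma_n$, which tends to zero. This proves the identity for starting points in $K$. Now apply it at the hitting time of $K$.

(iii) This is Dynkin's formula between the hitting time of $K$ and $\tau$.

(iv) By (iii), $\mathcal L_q^*\varrho=0$, so $(\mathcal L^{[u]})^*\varrho_0=\nabla\cdot(\varrho u)$. By (ii) with $u'=0$,
\[
\E^{[u]}\Phi-\E\Phi=\int\varrho\,u\cdot\nabla T^u=-\int\varrho_0\,\mathcal L^{[u]}T^u=\int\varrho_0\,\phi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shadow}]
Put $a=e^{2\theta}$, $u=2D\nabla\theta+(a^{-1}-1)J/\varrho$, and $\mathbb Q=\mathbb P^{[u]}$. The current of the density $a\varrho$ under $\mathcal L^{[u]}$ is
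\[
aJ-\varrho D\nabla a+a\varrho u=J,
\]
which is divergence free. By Lemma \ref{lem:pert}(iv) with $\varrho_0=(a-1)\varrho$, the law $\mathbb Q$ has occupation density $a\varrho$, and hence current $J$. Its initial distribution is $\eta$. If $\zeta$ is smooth and vanishes near $\partial A$, then
\[
\E_{\mathbb Q}\zeta(Y_\tau)-\E\zeta(Y_\tau)=\int\big(\varrho\,u\cdot\nabla\zeta+\varrho_0\,\mathcal L^{[u]}\zeta\big)=0,
\]
so the distributions of $Y_\tau$ agree. The drifts of $\mathbb Q$ and $\mathbb P^f$ differ by a bounded field. Girsanov's theorem gives
\[
H(\mathbb Q\,|\,\mathbb P^f)=H(\eta\,|\,\eta_f)+\frac14\int a\varrho\,|u-2D\nabla h|^2_{D^{-1}},
\]
which is \eqref{K}.

Let $X=(\tau-\E^f\tau)/\ell$. For $|\lambda|\le1$,
\[
\E^fe^{\lambda X}\le1+\lambda^2\,\E^f\big(e^{|X|}-1-|X|\big)\le e^{\lambda^2}.
\]
The entropy inequality gives $\lambda\E_{\mathbb Q}X\le\mathcal K+\lambda^2$. Optimizing over $\lambda$ yields $|\E_{\mathbb Q}X|\le2\sqrt{\mathcal K}$, which is \eqref{Ktau}.
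\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Write $\nabla_v=\nabla+iv$. For a $\mathbb C^n$-valued covector $\xi$, let $|\xi|_D^2=\sum_{j,k}D_{jk}\langle\xi_j,\xi_k\rangle$. Since $v$ is Hermitian,
\begin{equation}\label{dia}
\Real\langle\nabla_vU,U\rangle=\tfrac12\nabla|U|^2,\qquad\big|\nabla|U|\big|_D\le|\nabla_vU|_D .
\end{equation}

{\bf Step 1. Solve the backward equations up to $\partial A$.}
We use the following special case of \cite[Theorem 1.1]{TTV}; for $d=1$ it is elementary. Let $f$ be smooth and positive inside a domain, and let it vanish with nonzero normal derivative on a smooth part of the boundary. Let $\mathsf A$ be smooth, symmetric, and positive definite, and let $\mathsf s$ be bounded. Then every weak solution $u\in H^1(f^2dx)$ of $-\nabla\cdot(f^2\mathsf A\nabla u)=f^2\mathsf s$ is $C^1$ up to that part of the boundary.

Let $f$ be any trial committor and $c_f=\mu f^2$. The generator of $\mathbb P^f$ is $c_f^{-1}\nabla\cdot(c_fD\nabla)$. By Hardy's inequality, $\int c_f|u|^2\le C\int c_f|\nabla u|_D^2$ when $u=0$ on $\partial B$. Together with \eqref{dia}, this shows that the problem
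\begin{equation}\label{bvp}
\nabla_v\cdot(c_fD\nabla_vu)+ic_f\phi u=0,\qquad u=\mathbf e\ \text{ on }\partial B,
\end{equation}
is coercive. By the Lax--Milgram theorem it has a weak solution. Testing with $(1-|u|^{-1})_+u$ and taking the real part gives $|u|\le1$. Near $\partial A$ we have $v=0$, so the quoted result applies to each component of $u$. Elsewhere $u$ is smooth by elliptic regularity. Thus $u\in C^1(\bar\Omega_{AB})$.

By It\^o's formula, $\mathcal Z_tu(Y_t)$ is a bounded martingale with quadratic variation $2\int|\nabla_vu|_D^2\,dt$. Therefore
\begin{equation}\label{rep}
\E^fZ=\int_{\partial A}u\,d\eta_f,\qquad{\rm Var}^f(Z)={\rm Var}_{\eta_f}(u)+2\,\E^f\!\int_0^\tau|\nabla_vu|_D^2\,dt .
\end{equation}
In the same way, for smooth scalar $\phi$, the function $T(x)=\E^f_x\int_0^\tau\phi\,dt$ belongs to $C^1(\bar\Omega_{AB})$, vanishes on $\partial B$, and solves $-\nabla\cdot(c_fD\nabla T)=c_f\phi$.

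\medskip
{\bf Step 2. Describe the reference process.}
Put $c=\mu\psi(q)^2$ and $g=1/(\nu_{AB}R)$. Then $\eta_{\psi(q)}=\eta$ and
\[
-cD\nabla g=\mu D\nabla q/\nu_{AB}=J .
\]
The function $g$ vanishes on $\partial B$ and tends to $\infty$ at $\partial A$, while $cg$ vanishes on both. Let $T$ be as in Step 1, for the trial committor $\psi(q)$. Then
\[
\int cg\,\phi=\int c\,\nabla g\cdot D\nabla T=-\int J\cdot\nabla T=\int_{\partial A}T\,d\eta .
\]
Hence $\mathbb P^{\psi(q)}$ has occupation density $cg$ and current $J$.

For each regular value $t$ of $g$, the flux $\omega_t=|J\cdot\hat n|\,dS$ is a probability measure on $\{g=t\}$. By the coarea formula and Sard's theorem,
\begin{equation}\label{coarea}
c\,|\nabla g|_D^2\,dx=\omega_t(dx)\,dt .
\end{equation}
Since $\nabla q\ne0$ on $\partial A$, we have $\omega_t\to\eta$ weakly as $t\to\infty$.

\medskip
{\bf Step 3. Split the error.}
Let $\chi:[0,\infty]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty]$, with $|\chi'|\le2$. Set
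\[
\theta=\chi(R/R_0)\,h,\qquad r=h-\theta,\qquad a=e^{2\theta}.
\]
Then $c_f=ace^{2r}$ and $|a-1|\le2e^{2\delta}|\theta|$. The function $r$ vanishes on $\{R\ge R_0\}$. On $\{R\le R_0\}$, conditions \eqref{H1} and \eqref{H2} give
\[
|\theta|\le2\delta\frac R{R_0},\qquad|\nabla r|_D\le3\delta\frac{|\nabla R|_D}{R_0}=3\delta\,\frac R{R_0}\,\frac{|\nabla g|_D}{g}.
\]
Consequently,
\begin{equation}\label{wdef}
|a-1|\,|\nabla g|_D+2ag\,|\nabla r|_D\le w(g)\,|\nabla g|_D ,
\end{equation}
where $w/(\delta e^{2\delta})$ equals $10R/R_0$ for $R\le R_0$, equals $2$ for $R_0<R\le R_1$, and equals $2R_1/R$ for $R>R_1$. We record that
\begin{equation}\label{kappa}
k_0:=\sup|a-1|\le2\delta e^{2\delta},\qquad k_1^2:=\int_0^\infty w(t)^2\,\frac{dt}t=\delta^2e^{4\delta}\Big(52+4\log\frac{R_1}{R_0}\Big)\le4e^{4\delta}\delta^2\Lambda .
\end{equation}
Let $\varepsilon=\delta\sqrt\Lambda$. Since $\varepsilon\le1/10$ and $\Lambda\ge13$, we have $e^{2\delta}\le1.058$, and
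\begin{equation}\label{kk}
k:=k_0+\sqrt2\,k_1\le3.6\,\varepsilon\le0.36 .
\end{equation}

\medskip
{\bf Step 4. Derive an energy identity with a truncated weight.}
Let $u$ solve \eqref{bvp} for the trial committor $\psi(q)$. Let $\tilde u$ solve it for $f$, with $\phi$ replaced by $\phi/a$. Stratonovich integrals are invariant under time changes, so $\E^fZ(\hat Y)=\int\tilde u\,d\eta_f$. Dividing the equation for $\tilde u$ by $e^{2r}$ gives
\[
\nabla_v\cdot(acD\nabla_v\tilde u)+2ac\,\nabla r\cdot D\nabla_v\tilde u+ic\phi\tilde u=0 .
\]
Put $U=\tilde u-u$ and $\mathcal F=cD\big(\nabla_vU+(a-1)\nabla_v\tilde u\big)$. Subtracting the equation for $u$, we get
\begin{equation}\label{Feq}
\nabla_v\cdot\mathcal F=-ic\phi U-2ac\,\nabla r\cdot D\nabla_v\tilde u .
\end{equation}
Fix a regular value $t$ of $g$. Let $g_t=\min(g,t)$, and define
\[
N(t)=\int|U|^2d\omega_t,\qquad\mathcal E(t)=\int g_tc\,|\nabla_vU|_D^2,\qquad\mathcal V=\int gc\,|\nabla_vu|_D^2 .
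\]
Test \eqref{Feq} with $g_tU$ and take the real part. There are no boundary terms, because $c=0$ on $\partial A$ and $g=0$ on $\partial B$. The term with $\phi$ drops out, because $\phi$ is Hermitian. Next,
\[
\nabla g\cdot\mathcal F=-J\cdot\big(\nabla_vU+(a-1)\nabla_v\tilde u\big).
\]
Since $\nabla\cdot J=0$ and $U=0$ on $\partial B$, \eqref{dia} gives
\[
-\Real\int_{g<t}\langle J\cdot\nabla_vU,U\rangle=-\frac12\int_{g<t}J\cdot\nabla|U|^2=\frac12N(t).
\]
We arrive at the identity
\begin{align}
\tfrac12N(t)+\mathcal E(t)={}&-\Real\int g_tc\,(a-1)\langle D\nabla_v\tilde u,\nabla_vU\rangle\notag\\
&+\Real\int_{g<t}(a-1)\langle J\cdot\nabla_v\tilde u,U\rangle+2\Real\int g_tac\,\langle\nabla r\cdot D\nabla_v\tilde u,U\rangle .\label{energy}
\end{align}
It contains no derivative of $a$.

\medskip
{\bf Step 5. Close the estimate.}
Let
\[
G(t)=\Big(\int g_tc\,|\nabla_v\tilde u|_D^2\Big)^{1/2}\le\mathcal E(t)^{1/2}+\mathcal V^{1/2}.
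\]
The first term on the right of \eqref{energy} is at most $k_0\mathcal E(t)^{1/2}G(t)$. By \eqref{wdef}, the bound $g_t\le g$, and \eqref{coarea}, the other two terms together are at most
\[
\int\sqrt{g_tc}\,|\nabla_v\tilde u|_D\;|U|\,w(g)\sqrt{c/g}\,|\nabla g|_D\le G(t)\Big(\int_0^\infty N(s)\,w(s)^2\,\frac{ds}s\Big)^{1/2}\le k_1G(t)\sup_sN(s)^{1/2}.
\]
Each $\mathcal E(t)$ is finite, $N\le4$, and $k_0<1$. These bounds therefore show that
\[
X^2:=\sup_t\big(\tfrac12N(t)+\mathcal E(t)\big)<\infty .
\]
Taking the supremum in \eqref{energy} now gives $X^2\le kX(X+\mathcal V^{1/2})$. Hence $X\le k\mathcal V^{1/2}/(1-k)$. Let $t\to\infty$ in $N(t)\le2X^2$ and use \eqref{kk}:
\begin{equation}\label{Ubound}
\|U\|_{L^2(\eta)}\le5.625\,\varepsilon\sqrt{2\mathcal V}.
\end{equation}

\medskip
{\bf Step 6. Account for the initial distribution.}
The density $\pi=d\eta_f/d\eta=e^h/\int e^hd\eta$ has mean one, and $|\pi-1|\le e^{2\delta}-1\le0.6\,\varepsilon$. Thus $\|\pi\|_{L^2(\eta)}\le1.002$. By \eqref{Ubound},
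\begin{align*}
\Big|\int\tilde u\,d\eta_f-\int u\,d\eta\Big|&\le\Big|\int U\pi\,d\eta\Big|+\Big|\int u\,(\pi-1)\,d\eta\Big|\\
&\le5.64\,\varepsilon\sqrt{2\mathcal V}+0.6\,\varepsilon\sqrt{{\rm Var}_\eta(u)}\le6\,\varepsilon\big(2\mathcal V+{\rm Var}_\eta(u)\big)^{1/2}.
\end{align*}
By \eqref{rep} and Step 2, the last factor is $\sd(Z)$. This proves Theorem \ref{thm:main}.\qed

\begin{proof}[Proof of Corollary \ref{cor:add}]
Apply \eqref{main} to $e^{i\lambda\Phi}$, use $\sd(e^{i\lambda\Phi})\le|\lambda|\sd(\Phi)$, divide by $|\lambda|$, and let $\lambda\to0$. This gives \eqref{add}.

For $v=0$, inequality \eqref{add} is preserved under bounded pointwise limits of $\phi$. It therefore holds for bounded Borel $\phi$, and then for $\phi\ge0$ by truncation.

Finally, take $\phi=0$ and $v=\nabla\zeta$, with $\zeta=0$ near $\partial A$. Then $\Phi=\zeta(Y_\tau)$. By Step 2,
\[
\E^{\psi(q)}\zeta(Y_\tau)=\int g\,\nabla\cdot(cD\nabla\zeta)=\int J\cdot\nabla\zeta,
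\]
which does not depend on $\psi$. The $\chi^2$ bound follows from \eqref{add} by duality.
\end{proof}

\section{Proof of Theorem \ref{thm:lang}}
\label{app:lang}

Write $\mathcal L_q=p\cdot\nabla_x+b_q\cdot\nabla_p+\kappa\Delta_p$, where $b_q$ is smooth in $\Om$.

\subsection{Stability above one half}
Let $|w|_s$ be the norm of $L^2_xH^s_p(\mathbb R^{2d})$. Let $(\xi,y)$ be the Fourier variables dual to $(x,p)$. Put
\[
\langle y\rangle=(1+|y|^2)^{1/2},\qquad\mathsf N=\langle y\rangle+|\xi|^{1/3},\qquad|w|_*=\|\mathsf N^{1/2}\hat w\|_{L^2}\ge|w|_{1/2}.
\]

{\bf Step 1. Prove a hypoelliptic estimate.}
We claim that, for $w\in C_c^\infty(\mathbb R^{2d})$,
\begin{equation}\label{hypo}
|w|_*\le C|S|_{-3/2},\qquad S=(\kappa+p\cdot\nabla_x-\kappa\Delta_p)w .
\end{equation}
Estimates of this type are classical \cite{Bouchut}. Integrating along characteristics gives
\[
\hat w(\xi,y)=\int_0^\infty e^{-\Psi}\hat S(\xi,y+t\xi)\,dt,\qquad\Psi=\kappa t\big(1+|y+t\xi/2|^2+t^2|\xi|^2/12\big).
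\]
We have $\Psi\ge ct(\langle y\rangle^2+t^2|\xi|^2)$, and the same bound holds with $y$ replaced by $y'=y+t\xi$. It follows that
\begin{align*}
\int_0^\infty e^{-\Psi}\langle y+t\xi\rangle^3dt&\le C\,\mathsf N(\xi,y)&&\text{for fixed }y,\\
\int_0^\infty e^{-\Psi}\,\mathsf N(\xi,y'-t\xi)^2dt&\le C&&\text{for fixed }y'.
\end{align*}
The first bound and the Cauchy--Schwarz inequality give
\[
\mathsf N|\hat w|^2\le C\,\mathsf N^2\int_0^\infty e^{-\Psi}\langle y'\rangle^{-3}|\hat S(\xi,y')|^2dt .
\]
Integrate over $(\xi,y)$, change variables from $y$ to $y'$, and use the second bound. This proves \eqref{hypo}.

\medskip
{\bf Step 2. Bound the perturbation.}
For $\alpha>1/2$,
\[
\int\frac{|h(x,p)-h(x,p')|^2}{|p-p'|^{d+1}}\,dp'\le C\|h\|_\alpha^2 .
\]
By the Gagliardo formula for the norm, multiplication by $h$ has norm at most $C\|h\|_\alpha$ on $L_x^2H_p^{1/2}$. By duality, the same holds on $L_x^2H_p^{-1/2}$. Since $w\nabla_ph=\nabla_p(hw)-h\nabla_pw$, we get
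\begin{equation}\label{prod}
|w\nabla_ph|_{-1/2}\le C\|h\|_\alpha|w|_{1/2}.
\end{equation}

{\bf Step 3. Bound the occupation density.}
Let $u=2\kappa\nabla_ph$. Let $\varrho^h$ be the occupation measure of $\mathbb P^{[u]}$, and let $\bar\tau=\E^{[u]}\tau$ be its mass. By Lemma \ref{lem:pert}(iii), $(\mathcal L^{[u]})^*\varrho^h=0$, so $\varrho^h$ is smooth. Fix $\zeta\in C_c^\infty(\Om)$ equal to one near $K$, and put $w=\zeta\varrho^h$. Then
\[
(\kappa+p\cdot\nabla_x-\kappa\Delta_p)w=\kappa w-\nabla_p\cdot(b_qw)-\nabla_p\cdot(uw)+\mathcal R .
\]
The commutator $\mathcal R$ is linear in $\varrho^h$ and $\nabla_p\varrho^h$, and it is supported in $\supp\nabla\zeta$. In $\Om\setminus K$, the density $\varrho^h$ solves the fixed hypoelliptic equation $\mathcal L_q^*\varrho^h=0$. By the closed graph theorem, $|\mathcal R|_0\le C\bar\tau$, with $C$ independent of $h$. Now \eqref{hypo} and \eqref{prod} give
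\[
|w|_*\le C\big(|w|_0+\bar\tau+\|h\|_\alpha|w|_*\big).
\]
The sublevel sets of $\mathsf N$ are bounded, and $|\hat w|\le C\bar\tau$. Hence $|w|_0\le\epsilon|w|_*+C_\epsilon\bar\tau$ for every $\epsilon>0$. For small $\|h\|_\alpha$, we conclude that $|w|_*\le C\bar\tau$.

By Lemma \ref{lem:pert}(ii) and \eqref{prod},
\[
\big|\E^{[u]}\Phi-\E\Phi\big|=2\kappa\Big|\int w\nabla_ph\cdot\zeta\nabla_pT^0\Big|\le C_\phi\|h\|_\alpha\bar\tau .
\]
The case $\phi=1$ shows that $\bar\tau\le2\E\tau$ for small $\|h\|_\alpha$. Part (a) follows.\qed

\subsection{Instability at one half}
The construction has three integer parameters $n$, $N$, and $k$, chosen large in this order.

\medskip
{\bf Step 1. Produce the force at $p=0$.}
Let $\chi\in C_c^\infty(\mathbb R^d)$ equal one near the origin, and set
\[
h_0=(2\kappa)^{-1}\chi(np)\;p\cdot u(x,p).
\]
Then $|h_0|\le C/n$ and $|\nabla_ph_0|\le C$, so $\|h_0\|_{1/2}\le Cn^{-1/2}$. The remaining force $\bar u=u-2\kappa\nabla_ph_0$ vanishes at $p=0$. Choose $\zeta,\zeta'\in C_c^\infty(\Om)$ with $\zeta=1$ on $\supp u$ and $\zeta'=1$ on $\supp\zeta$. Then
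\[
\bar u_j=\sum_i\frac{2\kappa^2p_i}{p_i^2+\kappa^2}\,B_{ij},\qquad B_{ij}=\zeta\,\frac{p_i^2+\kappa^2}{2\kappa^2}\int_0^1(\partial_{p_i}\bar u_j)(x,sp)\,ds .
\]
Write $B_{ij}=\frac14(\zeta'+B_{ij})^2-\frac14(\zeta'-B_{ij})^2$, and split each of the resulting $2d^2$ terms into $N$ equal parts. We obtain
\begin{equation}\label{decomp}
\bar u=-\sum_{l=1}^{2d^2N}\frac{2\kappa^2A_l^2\,\omega_l}{\omega_l^2+\kappa^2}\,e_l,\qquad\omega_l=\ell_l\cdot p .
\end{equation}
Here $e_l$ and $\pm\ell_l$ are coordinate vectors. The amplitudes $A_l$ are smooth, are supported in $\supp\zeta'$, and satisfy $\|A_l\|_{C^1}\le C_nN^{-1/2}$.

\medskip
{\bf Step 2. Add traveling waves.}
Let $\lambda_l=2^lk$, and define
\[
\Theta_l=\lambda_l\,e_l\cdot p+\lambda_l^2\,\ell_l\cdot x,\qquad h_1=\sum_l\lambda_l^{-1/2}A_l\cos\Theta_l,\qquad h=h_0+h_1 .
\]
Since $\sum_l\lambda_l^{-1/2}\min(1,\lambda_ls)\le C\min(1,s^{1/2})$, we have, uniformly in $k$,
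\begin{equation}\label{hnorm}
\|h\|_{1/2}\le Cn^{-1/2}+C_nN^{-1/2}.
\end{equation}

{\bf Step 3. Construct correctors.}
We use perturbed test functions, as in homogenization theory \cite{BLP}. Let
\[
\mathcal L'=\mathcal L_q+2\kappa\nabla_ph_0\cdot\nabla_p,\qquad\mathcal L^h=\mathcal L'+2\kappa\nabla_ph_1\cdot\nabla_p .
\]
In this step, the error terms are uniform on $\Om$, with constants depending on $n$ and $N$. Let $\mathsf C$ be a smooth compactly supported amplitude that does not depend on $k$, and let $\Theta=k\,\mathsf a\cdot p+k^2\ell\cdot x$. Then
\begin{equation}\label{wkb}
\mathcal L'(\mathsf Ce^{i\Theta})=k^2\big(i\,\ell\cdot p-\kappa|\mathsf a|^2\big)\mathsf Ce^{i\Theta}+O(k).
\end{equation}
Let $T=T^u$ be as in Lemma \ref{lem:pert}, and let $T_l=e_l\cdot\nabla_pT$. We have
\[
2\kappa\nabla_ph_1\cdot\nabla_pT=-2\kappa\sum_l\lambda_l^{1/2}A_lT_l\sin\Theta_l+O(k^{-1/2}).
\]
Define the first corrector by
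\[
w_1=-2\kappa\sum_l\lambda_l^{-3/2}A_lT_l\,\frac{\omega_l\cos\Theta_l+\kappa\sin\Theta_l}{\omega_l^2+\kappa^2}.
\]
By \eqref{wkb}, $\mathcal L'w_1+2\kappa\nabla_ph_1\cdot\nabla_pT=O(k^{-1/2})$. Next,
\[
2\kappa\nabla_ph_1\cdot\nabla_pw_1=-4\kappa^2\sum_{l,l'}2^{(l-l')/2}(e_l\cdot e_{l'})A_lA_{l'}T_{l'}\sin\Theta_l\,\frac{\omega_{l'}\sin\Theta_{l'}-\kappa\cos\Theta_{l'}}{\omega_{l'}^2+\kappa^2}+O(k^{-1}).
\]
The nonoscillating part of this sum comes from the terms $\sin^2\Theta_l$. By \eqref{decomp}, it equals $\bar u\cdot\nabla_pT$. The rest is a finite sum of terms $\mathsf Ce^{i\Theta}$ as in \eqref{wkb}. Each of them has $\mathsf a\ne0$, because the $\lambda_l$ are distinct. Summing over these terms, set
\[
w_2=-k^{-2}\sum\frac{\mathsf Ce^{i\Theta}}{i\,\ell\cdot p-\kappa|\mathsf a|^2}.
\]
Then $\mathcal L'w_2$ cancels them up to $O(k^{-1})$, and $\nabla_ph_1\cdot\nabla_pw_2=O(k^{-1/2})$. Since $\mathcal L^{[u]}=\mathcal L'+\bar u\cdot\nabla_p$, we conclude that
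\begin{equation}\label{resid}
\big|(\mathcal L^h-\mathcal L^{[u]})T+\mathcal L^h(w_1+w_2)\big|\le C_{n,N}\,k^{-1/2}\,\|T\|_{C^3(\supp\zeta')}.
\end{equation}

{\bf Step 4. Take the limit.}
The correctors have compact support. Lemma \ref{lem:pert}(ii) and (iii), together with \eqref{resid}, give
\[
\big|\E^{qe^h}\Phi-\E^{[u]}\Phi\big|\le C_{n,N}\,k^{-1/2}\,\|T\|_{C^3(\supp\zeta')}\;\E^{qe^h}\tau .
\]
Let $n\to\infty$. Choose $N=N(n)$ so that the right side of \eqref{hnorm} tends to zero, and then $k=k(n)$ so that $C_{n,N}k^{-1/2}\to0$. The case $\phi=1$ shows that $\E^{qe^h}\tau$ stays bounded. Convergence for every $\phi$ follows. Finally, $qe^h<1$ for large $n$, because $q$ is bounded away from one on $\supp\zeta'$.\qed

\section{Proofs for Section \ref{sec:rate}}
\label{app:rate}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The derivatives of $\log s$, $\log(1-s)$, and $\log(s(1-s))$ with respect to $\logit s$ are $1-s$, $-s$, and $1-2s$. Hence
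\[
|h|\le\delta\min\big(1,e^\delta(1-q)\big)\le\delta\min(1,2/R),\qquad e^{-\delta}\le\hat\rho/\rho_{AB}\le e^\delta .
\]
So $f$ is $(\delta,\Lambda)$-close to $q$, with $R_1=2$. The durations of $Y$ and $\hat Y$ differ by a factor in $[e^{-2\delta},e^{2\delta}]$. Apply \eqref{add} to $\Phi=\tau$, and use
\begin{equation}\label{ratio}
\frac{\nu_{AB}}{\hat\nu}=\frac{\rho_{AB}}{\hat\rho}\,\frac{\E^f\tau}{\E\tau}.
\end{equation}
This gives \eqref{ratebound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Let $\mathsf G(y)=\int_{\psi^{-1}(y)}^1\psi^{-2}ds$ for $0<y\le1$, and $\mathsf G(y)=0$ for $y>1$. This function is nonincreasing. By Fubini's theorem,
\[
\int_0^\infty2y\,\mathsf G(y)\,dy=\int_0^1\psi^{-2}\psi^2\,ds=1 .
\]
By Step 2 of Appendix \ref{app:main} and the relation $\psi(q)=fe^{-h}$,
\[
\nu_{AB}\,\E^{\psi(q)}\Phi^\flat=\int\mu\,e^{-2h}\,\frac{2f\,\mathsf G(fe^{-h})}{m(f)}\,dx .
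\]
The density $m$ is finite and positive almost everywhere on $(0,1)$, by the coarea formula. Since $|h|\le\delta$, the right side lies between
\[
e^{-2\delta}\int_0^12s\,\mathsf G(se^{\delta})\,ds=e^{-4\delta}\qquad\text{and}\qquad e^{2\delta}\int_0^12s\,\mathsf G(se^{-\delta})\,ds\le e^{4\delta}.
\]
For $\delta=0$ this is (a). For (b), apply \eqref{add} to $\Phi^\flat$, and note that $\Phi^\flat(Y)/\Phi^\flat(\hat Y)\in[e^{-2\delta},e^{2\delta}]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lang}]
For $h$ supported in a fixed compact set, $\hat\rho/\rho_{AB}=1+O(\sup|h|)$. The first claim follows from \eqref{ratio} and Theorem \ref{thm:lang}(a).

For the second claim, by Theorem \ref{thm:lang}(b) it suffices to find $u$ with $\E^{[u]}\tau=\E\tau/\vartheta$. Choose $(x_0,0)\in\Om$. Let $\varrho_0\in C_c^\infty(\Om)$ be a nonnegative function of $|x-x_0|^2+|p|^2$ with integral $(\vartheta^{-1}-1)\E\tau$. Set
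\[
u=\frac{\kappa\nabla_p\varrho_0-(b_q+x-x_0)\varrho_0}{\varrho+\varrho_0}.
\]
Then
\[
(\mathcal L^{[u]})^*(\varrho+\varrho_0)=-p\cdot\nabla_x\varrho_0+(x-x_0)\cdot\nabla_p\varrho_0=0 .
\]
By Lemma \ref{lem:pert}(iv), $\E^{[u]}\tau=\E\tau+\int\varrho_0=\E\tau/\vartheta$.
\end{proof}

\section{Proofs for Section \ref{sec:tests}}
\label{app:tests}

\begin{proof}[Proof of Proposition \ref{prop:rugged}]
The coefficient $e^{-\beta V_k}$ is a locally periodic laminate with normal $(n,1)$. Its homogenized matrix is given by the harmonic mean $e^{-\beta F}I_0(\beta\Gamma)^{-2}$ in the normal direction, and by the arithmetic mean $e^{-\beta F}$ in the tangential direction \cite{BLP}. The $(1,1)$ entry of this matrix is $e^{-\beta F}/\Upsilon$. Hence the committors $q_k$ converge weakly in $H^1$ to $q_*$, and the energies converge. This gives the first limit.

By De Giorgi's estimate, $q_k\to q_*$ uniformly. Near $x_1=0$ and $x_1=1$ the equation does not depend on $k$, so the convergence there is in $C^\infty$. Write $f=\psi(q_*)$. Then $\log(f/\psi(q_k))\to0$ uniformly, and in $C^1$ near the boundary. So $f$ is $(\delta_k,\Lambda)$-close to $\psi(q_k)$, with $\Lambda$ fixed and $\delta_k\to0$. Likewise, $q_*$ satisfies the hypotheses of Theorem \ref{thm:rate} with $\Lambda$ fixed and $\delta_k\to0$.

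It remains to bound the coefficients of variation uniformly in $k$. The argument covers both reference processes, since $\psi$ may be the identity. Both functionals have integrands between $c$ and $C/x_1$. Their means are bounded below, by the formula for the occupation density.

The generator of the reference process maps $q_k$ to $2(\psi'/\psi)(q_k)|\nabla q_k|_D^2\ge0$. This is at least $c/x_1$ in a fixed strip along $\partial A$. By Dynkin's formula, the strip contributes a bounded mean from every starting point. The mean duration, as a function of the starting point, is bounded in $H^1(x_1^2dx)$ by the energy estimate. It is therefore uniformly bounded outside the strip by De Giorgi's estimate, and hence everywhere.

Both functionals thus have uniformly bounded means from all starting points. By the Markov property, their second moments are bounded as well. Theorems \ref{thm:flat} and \ref{thm:rate} give the last two limits.
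\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
{\bf Step 1. Define the system.}
Take $(x,y)\in\mathbb R\times(\mathbb R/2\pi\mathbb Z)$ with the measure $dx\,dy/2\pi$. Let $A=\{x<0\}$ and $B=\{x>1\}$. Put $s=3^{-3L}$, and for $1\le j\le L$ put $n_j=3^{L+j}$ and $x_j=sn_j$. On $\bar\Omega_{AB}$, set
\[
\varphi(y)=1+\frac14\,{\rm Im}\prod_{j=1}^L\Big(1+\frac{i\cos n_jy}{\sqrt L}\Big),\qquad\mu\propto\varphi,\qquad D=\frac1\varphi\,{\rm diag}\Big(1,\frac{s^2}{(x+s)^4}\Big).
\]
Extend these smoothly to an ergodic system. The product has modulus at most $\sqrt e$, so $\frac12\le\varphi\le\frac32$. By lacunarity, $\varphi$ has mean one, and its coefficient of $\cos n_jy$ is $1/(4\sqrt L)$.

We have $q=x$, $J=(1,0)$, $\varrho=\varphi\,x(1-x)$, and $\E\tau=1/6$. Up to a factor in $[\frac12,\frac32]$, $\tau$ is the time at which the diffusion with generator $\partial_x^2+(2/x)\partial_x$ first reaches $1$ from $0$. Hence $\cv(\tau)\le C$.

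\medskip
{\bf Step 2. Compute the response.}
Fix a nonzero $\chi\in C_c^\infty((1,3))$ with $0\le\chi\le1$. Let
\[
\mathsf H=\sum_j\chi(x/x_j)\cos n_jy,\qquad f_\delta=x\,e^{\delta\mathsf H/2}.
\]
The summands have disjoint supports, so $|\mathsf H|\le1$. For small $\delta$, the hypotheses of Theorem \ref{thm:rate} hold with $R_0=3^{-2L}$.

Let $T(x,y)$ be the mean remaining crossover time. It satisfies $\nabla\cdot(\varrho D\nabla T)+J\cdot\nabla T=-\varrho$. By Lemma \ref{lem:pert}(ii) and Corollary \ref{cor:add},
\[
\lim_{\delta\to0}\frac{\E^{f_\delta}\tau-\E\tau}\delta=\int\varrho\,\nabla\mathsf H\cdot D\nabla T=\int\mathsf H\,(\varrho+\partial_xT)=O(1)+\frac1{8\sqrt L}\sum_j\int\chi(x/x_j)\,S_j'(x)\,dx .
\]
Here $S_j/(4\sqrt L)$ is the coefficient of $\cos n_jy$ in $T$. Thus $S_j$ is the bounded solution of
\[
-S''-\frac2xS'+\frac{x_j^2}{(x+s)^4}S=1,\qquad S(1)=0 .
\]

{\bf Step 3. Bound each term from below.}
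By the Feynman--Kac formula, $0\le S_j\le1/6$, and $S_j(1/2)\ge c_0$ for an absolute constant $c_0>0$. The function $e^{-x_j/x}$ is a subsolution of the homogeneous equation. Hence $S_j\ge c_0e^{-x_j/x}$ on $(0,1/2]$.

Let $L\to\infty$, with $j$ varying arbitrarily. The functions $\xi\mapsto S_j(x_j\xi)$ are precompact in $C^1_{\rm loc}(0,\infty)$. Every limit is a bounded solution of $S''+2S'/\xi=\xi^{-4}S$. It therefore equals $c_1e^{-1/\xi}$, with $c_1\ge c_0$.

It follows that, for large $L$, each of the $L$ integrals in Step 2 exceeds a positive absolute constant. The limit in Step 2 is therefore at least $c\sqrt L$. Since $|\log(\hat\rho/\rho_{AB})|\le\delta$, the claim follows from \eqref{ratio}.
\end{proof}

\end{document}
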